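# Deep ReLU networks – the sharp decay of injectivity capacity with depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ReLU networks with $l$ Gaussian layers whose widths are proportional to the input dimension. Stojnic bounded their weak and strong injectivity capacities through *random duality theory* (RDT). Those bounds grow with depth, and the weak ones appear to level off near $10$. We prove that if the hidden layers are about $a$ times wider than the input, the two capacities exceed $2$ and $4$ by an amount of exact order $\min(a,l\log l)^{1/3}/l$. For bounded expansions they are therefore $2+\Theta(1/l)$ and $4+\Theta(1/l)$. For wide hidden layers we find the leading constant, and we show that the capacity for global injectivity itself is $4+(12+o(1))(\pi\log l)^{1/3}l^{-2/3}$. The main tool is a lifted random dual that can be iterated from layer to layer.

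**Index Terms: Injectivity; Deep ReLU networks; Random duality; Wills functional.**

## 1 Introduction

An input can be recovered from the output of a ReLU network only if enough output neurons are active. A typical input activates half of them, but injectivity is decided by the worst input. For one layer the gap between the two is large. Depth reduces it, because random ReLU layers pull directions together. The question is how much freedom the worst input has left after $l$ layers. We answer it up to constant factors, jointly in depth and width, and asymptotically exactly for wide hidden layers.

## 2 Mathematical preliminaries, related work, and contributions

Let $A^{(i)}\in\mathbb R^{m_i\times m_{i-1}}$ have independent standard normal entries, with $m_0=n$ and $m_i/n\to\alpha_i$. Write $z_+=\max(z,0)$ and set

$$F_0(x)=x,\qquad F_i(x)=\big(A^{(i)}F_{i-1}(x)\big)_+,\qquad N_l=\min_{|x|=1}\|F_l(x)\|_0 .$$

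The depth $l=L+1$ is fixed as $n\to\infty$. "Whp" means with probability tending to one in this limit, $o(1)$ refers to this limit, and $o_l(1)$ refers to a subsequent limit $l\to\infty$. For given hidden expansions $\alpha_1,\dots,\alpha_L$ and $\kappa\ge1$, define

$$\alpha_l^{(\kappa)}=\inf\{\alpha_l: N_l\ge\kappa n\text{ whp}\},\qquad \alpha_l^{\rm inj}=\inf\{\alpha_l: F_l\text{ is injective whp}\}.$$

The thresholds $\alpha_l^{(1)}$ and $\alpha_l^{(2)}$ are the *weak* and *strong* capacities analyzed in [1], that is, the capacities of the $l$-extended $\ell_0$ spherical perceptron. We call a map *a.e. injective* if almost every input is the only preimage of its output. Failure of any of these properties persists when output neurons are deleted.

Throughout, $H,H'$ are independent standard normals, $g,h$ are standard normal vectors, and $w(K)=\mathbb E\sup_{x\in K}g\cdot x$. Positive constants $c,C$ may change from line to line. We put

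$$Y_i(x)=F_i(x)/|F_i(x)|,\qquad K_i=Y_i(S^{n-1}),\qquad \Delta(\eta)=\mathbb E[H^2;\,0<H<\eta].$$

The following standard facts are used.

- **Concentration.** For $K$ in the unit ball, $\sup_Kg\cdot x-w(K)$ is $1$-subgaussian.
- **Sudakov–Fernique.** A set of $M\to\infty$ points with mutual distances in $[s,r]$ has width between $(1-o(1))s\sqrt{\log M}$ and $r\sqrt{\log M}$.
- **Volume.** For $s\le r\le1$, the sphere $S^{n-1}$ has an $s$-net of size at most $(3/s)^n$. Its $s$-balls have at most $(Cs/r)^{n-1}$ times the measure of its $r$-balls, so an $r$-ball contains at least $(cr/s)^{n-1}$ points that are $s$-separated.
- **VC inequality.** Over a class of VC dimension $V\le m$, frequencies in $m$ independent samples are uniformly within $\varepsilon$ of probabilities, except with probability $8(em/V)^Ve^{-m\varepsilon^2/32}$.

### 2.1 Related prior work

$\star$ *One layer:* The first bounds are in [2]. Maillard et al. [3] proved the upper bound $7.65$ and predicted the threshold $6.698$; see also [4]. Xie [5] proved a variational formula for this threshold and placed it in $[4,7)$.

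$\star$ *Several layers:* Paleka [6] proved injectivity of deep networks under a width condition that grows with depth. The closest work is [1]. It applies Gordon's comparison to all layers at once and obtains the bounds shown in Table 1.

$\star$ *Geometry of random layers:* The infinite-width angle map is due to Cho and Saul [7], and its iterates decay like $3\pi/l$ [8]. Finite-width behavior is studied in [9, 10]. The growth of Gaussian width through layers is bounded in [11]. Here we need its rate of decay.

$\star$ *Tools:* We use Gordon's inequality [12], and we take from lifted RDT [13] the idea of comparing exponential moments. These moments are values of the Wills functional [14], whose metric theory is due to Mourtada [15]. The scalar step in Lemma 7 resembles the proof of the contraction principle [16]. Lemma 4 refines the idea of switching off a block of rows [3, Lemma 1.2]. Section 6 uses uniform estimates over linear pieces, as in [17], and the classical energy method [18].

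### 2.2 Our contributions

- At every depth, the weak capacity is at most $7.65$ and the strong one at most $11.6$ (Theorem 1).
- For hidden expansions comparable to $a$, we prove the two-sided law
$$\alpha_l^{(\kappa)}-2\kappa\asymp \min(a,l\log l)^{1/3}/l,$$
with the exact constant when $a\gg l\log l$ (Theorem 2). Our plain RDT recursion gives only $O(l^{-2/3})$ for bounded $a$. The rate $1/l$ comes from the lifted inequality of Lemma 7.
- For wide hidden layers we construct collisions. They show that the sufficient condition $N_l\ge2n$ of [1] gives the true capacity, including its second-order term (Theorem 3).

**Table 1.** Capacity upper bounds, and asymptotics for bounded hidden expansions.

| $l$ | 2 | 3 | 4 | large $l$ |
|---|---|---|---|---|
| weak, [1] | 8.264 | 9.49 | 10.124 | about 10 suggested |
| weak, here | 7.65 | 7.65 | 7.65 | $2+\Theta(1/l)$ |
| strong, [1] | 12.183 | 17.13 | – | – |
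| strong, here | 11.6 | 11.6 | 11.6 | $4+\Theta(1/l)$ |

## 3 Single ReLU layer

In the one-layer lemmas, $K$ is a compact set of unit vectors, $A$ is a standard Gaussian matrix with $m$ rows, and $K'=\{(Ax)_+/|(Ax)_+|:x\in K\}$. We apply these lemmas to $K_i$ conditionally on the earlier layers.

**1) *Algebraic injectivity representation.*** Part (a) of the next lemma is the criterion of [1].

**Lemma 1.** *Almost surely:*

*(a) If $F_L$ is injective and $N_l\ge2n$, then $F_l$ is injective.*

*(b) If $F_L$ is a.e. injective and $N_l>n$, then $F_l$ is a.e. injective.*

*(c) If $A^{(l)}F_L(x)$ has fewer than $n$ nonnegative entries for some $x$, then $F_l$ is not a.e. injective.*

*Proof.* The map $F_L$ has finitely many linear pieces $J_j$, whose ranges $V_j$ are independent of $A=A^{(l)}$. Suppose that $x\ne0$ and $x'$ lie in pieces $j,k$ and have the same output, with support $S$. Then $A_S(J_jx-J_kx')=0$.

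For (a), any $2n$ rows of $A$ are a.s. injective on $V_j+V_k$.

For (b), if $V_j\subset V_k$, the same argument gives $F_L(x)=F_L(x')$. Otherwise $A_SV_j\not\subset A_SV_k$ a.s., because $|S|>\dim V_k$. This confines $x$ to one of finitely many proper subspaces.

For (c), $F_l$ is linear of rank less than $n$ on some open set near $x$. ∎

**2) *Determining the random dual.*** With $\varphi$ the standard Gaussian density, the Wills functional is

$$W(T)=\int\sup_{t\in T}\varphi(y-t)\,dy=\mathbb E\exp\sup_{t\in T}\big(g\cdot t-|t|^2/2\big).$$

**Lemma 2.** *For $\mathcal C\subset\mathbb R^m$ and $\lambda>0$,*

$$\mathbb P(AK\cap\mathcal C\ne\emptyset)\le W(\lambda K)\,\mathbb Ee^{-\lambda\operatorname{dist}(h,\mathcal C)}.$$

*Moreover, $AK$ misses $\mathcal C$ whp if $\operatorname{dist}(h,\mathcal C)\ge w(K)+\varepsilon\sqrt m$ whp for a fixed $\varepsilon>0$.*

*Proof.* Gordon's theorem [12] says that

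$$\inf_{x\in K,z\in\mathcal C}\max_{|u|=1}[u\cdot(Ax-z)+H]\quad\text{stochastically dominates}\quad\inf_{x\in K,z\in\mathcal C}\max_{|u|=1}[u\cdot(h-z)-g\cdot x].$$

These variables equal $\operatorname{dist}(AK,\mathcal C)+H$ and $\operatorname{dist}(h,\mathcal C)-\max_Kg\cdot x$. Taking expectations of $t\mapsto e^{-\lambda t}$ gives the first claim. The domination also bounds the hitting probability by $2\mathbb P(\operatorname{dist}(h,\mathcal C)\le\max_Kg\cdot x)$, which gives the second. ∎

**3) *Handling the random dual.***

**Lemma 3.** *Let $w(K)\le(\delta+o(1))\sqrt m$ with $0<\delta<1/\sqrt2$. Then whp:*

*(i) $\min_K|(Ax)_+|\ge(1-\sqrt2\delta-o(1))\sqrt{m/2}$.*

*(ii) If $\Delta(\eta)>\delta^2$, then $\min_K\|(Ax)_+\|_0\ge m\,\mathbb P(H>\eta)$.*

*(iii) $w(K')\le(\delta'+o(1))\sqrt m$, where $\delta'>0$ solves $\delta'^2+\delta'^3/14=\delta^2$.*

*Proof.* Each part uses the second claim of Lemma 2. For (i), note that $|h-z|\ge|h_+|-|z_+|$. For (ii), the nearest vector to $h$ with fewer than $m\mathbb P(H>\eta)$ positive entries is obtained by zeroing the smallest positive entries. Its squared distance from $h$ is $(\Delta(\eta)+o(1))m$.

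For (iii), fix $b>\delta'$ and an independent $g\in\mathbb R^m$. Let $\mathcal C$ consist of the $z$ with $z_+\neq0$ for which $e=z_+/|z_+|$ satisfies $g\cdot e\ge b\sqrt m$. For such a $z$, let $E$ be the support of $e$, and write

$$(h\cdot e,g\cdot e)=R(\cos\psi,\sin\psi),\qquad u=h\cos\psi+g\sin\psi,\qquad\psi\in[0,\pi].$$

Then $R^2=(u\cdot e)^2\le\sum_{E}(u_i)_+^2$. Consequently

$$|h-z|^2\ge|h|^2-(h\cdot e)^2-\sum_{i\notin E}(-h_i)_+^2\ge(g\cdot e)^2+|h|^2-\sum_i\max\big((u_i)_+^2,(-h_i)_+^2\big).$$

For fixed $\psi$, polar coordinates give

$$\mathbb E\min\big((u_i)_+^2,(-h_i)_+^2\big)=\frac2\pi\int_0^{\psi/2}\sin^2t\,dt=\frac{\psi-\sin\psi}{2\pi}\ge\frac{\sin^3\psi}{12\pi}.$$

The expected maximum is one minus this quantity, and the law of large numbers holds uniformly in $\psi$. Also $R\le(1+o(1))\sqrt{m/2}$, so $\sin\psi\ge\sqrt2b-o(1)$. Since $2\sqrt2/(12\pi)>1/14$, whp $\operatorname{dist}(h,\mathcal C)^2\ge(b^2+b^3/14)m$.

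Thus $\max_{K'}g\cdot e<b\sqrt m$ whp, and concentration in $g$ proves (iii). ∎

**4) *Checking the reverse direction.*** We next construct points with few active neurons. Fix $\eta,b>0$, $0\le t<b$, $0<r\le1/2$, and a unit vector $y_0$. Put

$$f(s)=(s+b)\mathbf 1_{\{0<s<\eta\}},\qquad p_t=\mathbb P(0<H<\eta,\ -H/2<rH'<b-t).$$

Let $h=Ay_0$ and $\zeta=f(h)/|f(h)|$, and let $g$ be the projection of $A^T\zeta$ on $y_0^\perp$. It is standard normal in $y_0^\perp$ and independent of $h$.

**Lemma 4.** *Let $y$ be a function of $(h,g)$ with $|y|\le1$ and $|y-y_0|\le r$. Suppose that $g\cdot y\le-\delta\sqrt m$ whp, where $\delta>(\mathbb Ef(H)^2)^{1/2}$. Then whp at most $(1/2+t-p_t+o(1))m$ indices have $(Ay)_i\ge-t$. Moreover, at least $(p_t-o(1))m$ indices have $\zeta_i\ne0$ and $(Ay)_i<-t$.*

*Proof.* Let $q=y\cdot y_0\in[1/2,1]$ and $s=|y-qy_0|\le r$. Given $(h,g)$, we can write

$$Ay=qh+sh'+(g\cdot y-s\,\zeta\cdot h')\zeta$$

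with an independent standard normal vector $h'$. Hence whp $(Ay)_i\le qh_i+sh_i'-f(h_i)$ for all $i$.

The variable $U=qH+sH'$ satisfies $\mathbb P(U\ge-t)\le1/2+t$. On the event defining $p_t$ we have $0\le U<f(H)-t$. Both claims follow from the VC inequality, applied uniformly in $(q,s)$. ∎

**Corollary 1.** *Fix $\kappa\ge1$ and $C'>0$, and let $0<d\le1$.*

*(a) If $w(K_L)^2\le(d+o(1))n$ whp, then $\alpha_l^{(\kappa)}\le2\kappa+Cd^{1/3}$.*

*(b) If whp $K_L$ has a compact subset of squared width at least $dn$ and diameter at most $r\le\min(1/2,C'd^{1/3})$, then $\alpha_l^{(\kappa)}\ge2\kappa+cd^{1/3}$.*

*As $d\to0$ and $r/d^{1/3}\to0$, both constants may be taken to tend to $(48\kappa^2/\pi)^{1/3}$.*

*Proof.* (a) By Lemma 3(ii), $N_l>\kappa n$ whp whenever, for some $\eta$,

$$\alpha_l\Delta(\eta)>d\qquad\text{and}\qquad\alpha_l\mathbb P(H>\eta)>\kappa. \tag{1}$$

For $d>1/2$, take $\eta=1$. Otherwise take $\Delta(\eta)=d/(2\kappa)$, so that any $\alpha_l>\kappa/\mathbb P(H>\eta)$ works. As $\eta\to0$,

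$$\Delta(\eta)\sim\frac{\eta^3}{3\sqrt{2\pi}},\qquad\frac\kappa{\mathbb P(H>\eta)}-2\kappa\sim\frac{4\kappa\eta}{\sqrt{2\pi}}.$$

This gives (a) and its limiting constant.

(b) Take $y_0$ in the subset, let $y$ minimize $g\cdot y$ over the subset, and set $\alpha_l=2\kappa(1+2p_0)\le4\kappa$. If $\alpha_l\mathbb Ef(H)^2<d$, Lemma 4 shows that $Ay$ has fewer than $\kappa n$ nonnegative entries whp. The choice $b=\eta=(d/(8\kappa))^{1/3}$ meets this condition, and

$$p_0\ge\mathbb P(0<H<\eta)\,\mathbb P(0<H'<\eta/r)\ge c\eta.$$

For the limiting constant, choose $\Delta(\eta)$ just below $d/(2\kappa)$ and $r\ll b\ll\eta$. Then $\mathbb Ef(H)^2\sim\Delta(\eta)$ and $p_0\sim\eta/\sqrt{2\pi}$. ∎

## 4 Multi-layer ReLU NN

### 4.1 Upper-bounding the capacity via plain RDT

**Theorem 1.** *If $\alpha_1,\dots,\alpha_L>2$, then $\alpha_l^{(1)}\le7.65$ and $\alpha_l^{(2)}\le11.6$. If all $\alpha_i\ge11.6$, then $F_l$ is injective whp.*

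*Proof.* By Lemma 3(i), (iii) and induction, the sets $K_i$ are well defined whp, and

$$w(K_i)^2\le(d_i+o(1))n,\qquad d_0=1,\qquad d_i+\frac{d_i^{3/2}}{14\sqrt{\alpha_i}}=d_{i-1}. \tag{2}$$

It therefore suffices to check (1) with $d=1$. At $\eta=1.1228$, both $\Delta(\eta)$ and $\mathbb P(H>\eta)$ exceed $0.13074>1/7.65$. At $\eta=0.9443$, we have $\Delta(\eta)>0.08627>1/11.6$ and $\mathbb P(H>\eta)>0.1725>2/11.6$. The last claim follows from Lemma 1(a). ∎

### 4.2 Pairs of inputs

For unit vectors $x,x'$ at angle $\theta$ and distance $s=2\sin(\theta/2)$, the kernel formula of [7] reads

$$\chi(s)^2:=2\,\mathbb E\big((g\cdot x)_+-(g\cdot x')_+\big)^2=s^2-\tfrac2\pi(\sin\theta-\theta\cos\theta).$$

Thus $\omega(s)=1/\chi(s)-1/s$ is positive and continuous on $(0,2]$, and $\omega(s)=1/(3\pi)+O(s)$. We write $\chi^T$ for the $T$-th iterate of $\chi$.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Take $T$ consecutive layers with $\alpha_i\ge a$, and at most $e^{\vartheta an}$ pairs of distinct unit vectors independent of these layers. Put $X=\sqrt{C_0T\vartheta}$. Whp every pair, with initial distance $s$ and final normalized distance $s_T$, satisfies:*

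*(a) If $|(Ax)_+|\ge\frac12\sqrt{m/2}$ at every step of both normalized trajectories, then $s_T\le e^X/(1/s+c_0T)$.*

*(b) If $C_0\vartheta<1$, then $e^{-X}\le s_T(1/s+\Omega)\le e^X$ for some $\Omega\in[c_0T,C_0T]$ with $|\Omega-T/(3\pi)|\le Ce^X\log(2T)$.*

*(c) For fixed $T$, the difference $s_T-\chi^T(s)$ is uniformly small when $\vartheta$ is small.*

*Proof.* Consider one layer. Let $p=\sqrt{2/m}(Ax)_+$ and $p'=\sqrt{2/m}(Ax')_+$. The new distance $s'$ satisfies

$$s'^2=\frac{|p-p'|^2-(|p|-|p'|)^2}{|p||p'|}. \tag{3}$$

Set $\xi=\max(-1,\log(s'/\chi(s)))$ if $|p|,|p'|\ge1/2$, and $\xi=1$ otherwise. The four variables

$$|p|^2-1,\qquad|p'|^2-1,\qquad|p-p'|^2/\chi(s)^2-1,\qquad(|p|^2-|p'|^2)/s$$

are averages of $m$ independent centered variables whose subexponential norms are bounded uniformly in $s$. Bernstein's inequality and (3) give $\mathbb P(|\xi|>t)\le Ce^{-cmt^2}$ for small $t$.

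For large $t$, the event $|\xi|>t$ forces $|A(x-x')|\ge ce^ts\sqrt m$, which gives the same bound. Decreasing $c$ covers the intermediate range. Hence $\mathbb Ee^{cm\xi^2}\le C$ for a smaller $c$.

Define $\xi_1,\dots,\xi_T$ in this way, setting them to zero after a norm condition fails or the two points merge. Successive conditioning and a union bound show that whp $\sum\xi_t^2\le C_0\vartheta$ for every pair. In particular $\sum|\xi_t|\le X$.

Under the assumption of (a),

$$1/s_t\ge e^{-\xi_t}\big(1/s_{t-1}+\omega(s_{t-1})\big),$$

and iteration proves (a). Under the assumption of (b), every $|\xi_t|<1$, so this relation is an equality. That proves (c). It also proves (b) with $\Omega=\sum_{t<T}\omega(s_t)$, since $s_t\le Ce^X/(1+t)$. ∎

We will *chain* as follows. Take $s_j$-nets $P_j$ with $s_j=s_0e^{-j}$, and link each point of $P_{j+1}$ to a nearest point of $P_j$. By (3), Lemma 3(i) and $\|A\|=O(\sqrt n)$, the normalized network is whp Lipschitz with a constant independent of $n$. The chain can therefore be stopped at a level independent of $n$, with arbitrarily small loss in diameter and in width divided by $\sqrt n$. So Lemma 5 is needed only finitely many times.

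**Lemma 6.** *Let $l\ge2$, $\alpha_1,\dots,\alpha_L\ge a>2$, and $D=3\pi/l$. Whp:*

*(a) $K_L$ has a finite subset of diameter at most $\min(1/2,C/l)$ and squared width at least $cn\min(a,l\log l)/l^3$.*

*(b) If $a\ge\max(9,l\log l)$, then $w(K_L)^2\le Cn\log l/l^2$.*

*(c) If $l\to\infty$ and $a/(l\log l)\to\infty$, then $\operatorname{diam}K_L\le(1+o_l(1))D$ and $w(K_L)=(1+o_l(1))D\sqrt{n\log l}$.*

*Proof.* (a) In a spherical ball of radius $1/12$, choose $\exp(cn\min(a/l,\log l))$ inputs that are $c'/l$-separated, with $c,c'$ small. Lemma 5(b) applies to all their pairs with $X\le1$. The image distances therefore lie between $c''/l$ and $\min(1/2,C/l)$. Apply Sudakov–Fernique.

(b) Chain on $S^{n-1}$ with $s_0=1/(l\log l)$, so that $\log|P_j|\le n(j+\log(3l\log l))$. Since $a\ge9$, Lemma 3(i) supplies the norm condition of Lemma 5(a). At level $j$ we have $X\le C\sqrt{j+1}$, so the links end with length at most $Cs_0e^{-j/2}$. Summing over the levels gives

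$$Y_L(x)=Y_L(\hat x)+R(x),\qquad|R(x)|\le Cs_0,\qquad w\big(R(S^{n-1})\big)\le Cs_0\sqrt{n\log l}, \tag{4}$$

where $\hat x\in P_0$ and $|x-\hat x|\le2s_0$. Lemma 5(a), applied to all pairs in $P_0$, gives $\operatorname{diam}Y_L(P_0)\le C/l$. Sudakov–Fernique now proves (b).

(c) For the pairs in $P_0$ we now have $X=o_l(1)$, so Lemma 5(b) gives $\operatorname{diam}Y_L(P_0)\le(1+o_l(1))D$. With (4), this proves both upper bounds. For the lower bound, take $(cl/\log l)^{n-1}$ inputs that are $(\log l)/l$-separated. By Lemma 5(b), their images have mutual distances $(1+o_l(1))D$. Apply Sudakov–Fernique again. ∎

## 5 Lifted RDT

For bounded expansions, (2) gives $w(K_L)\le C\sqrt n/l$, whereas Lemma 6(a) gives $w(K_L)\ge c\sqrt n/l^{3/2}$. We close this gap by propagating the whole function $\lambda\mapsto W(\lambda K)$.

### 5.1 Lifted RDT – single layer

We need four properties of $W$. They belong to the theory in [14, 15] and have short proofs.

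**(W1)** $\log W(\lambda K)\le\lambda w(K)$. This is Gaussian concentration.

**(W2)** $w(K)\le\lambda^{-1}\log W(\lambda K)+\lambda(\operatorname{diam}K)^2/2$. The integral defining $W$ is translation invariant, so we may move a point of $K$ to the origin and use Jensen's inequality.

**(W3)** If $2W(\lambda K)<e^{\lambda^2s^2/8}$, then $K$ has an $s$-net of size at most $2W(\lambda K)$. Indeed, for a finite set $P\subset K$ with Voronoi cells $V_x$,

$$W(\lambda P)=\sum_{x\in P}\mathbb P(\lambda x+g\in V_x). \tag{5}$$

If $P$ is $s$-separated and $|P|\le\lceil e^{\lambda^2s^2/8}\rceil$, a union bound makes each term at least $1/2$. So no $s$-separated set has more than $2W(\lambda K)$ points.

**(W4)** Moving points of $\lambda K$ radially outward cannot decrease $W$. Each $V_x$ is a convex cone containing $x$, so each term in (5) is nondecreasing under such a move. The new sum is a lower bound for the new value of $W$. Infinite sets follow by monotone convergence.

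**Lemma 7.** *For all $\lambda,\beta>0$ and $u\ge0$,*

$$\mathbb E\Big[W(\beta e^u\lambda K');\ \min_K|(Ax)_+|\ge\beta\sqrt{m/2}\Big]\le4\sqrt m\,e^{mu^2}\,W(\lambda K).$$

*Proof.* Put $\nu=e^u\lambda\sqrt{2/m}$. By (W4), it suffices to bound $\mathbb EW(\nu(AK)_+)$. Apply Lemma 2 to the sets $\{z:\varphi(y-\nu z_+)\ge t\}$ and integrate over $t>0$ and $y\in\mathbb R^m$. With $B(h,R)$ the Euclidean ball, this gives

$$\mathbb EW(\nu(AK)_+)\le W(\lambda K)\int_0^\infty\lambda e^{-\lambda R}\,\mathbb EW\big(\nu B(h,R)_+\big)\,dR. \tag{6}$$

For $v>0$, we have $1\le\exp(\nu^2(R^2-|z-h|^2)/(2v))$ on this ball. Therefore

$$W\big(\nu B(h,R)_+\big)\le e^{\nu^2R^2/(2v)}\prod_iI(\nu h_i),\qquad I(t)=\int_{\mathbb R}\sup_{Z\in\mathbb R}\varphi(y-Z_+)e^{-(Z-t)^2/(2v)}\,dy.$$

We claim that

$$I(t)+I(-t)\le1+\sqrt{1+v}. \tag{7}$$

Consider the ellipse $\{(q,Z):q^2+(Z-t)^2/v\le s^2\}$. The set where the integrand of $I(t)$ is at least $\varphi(s)$ is the image of this ellipse under $\max(q,q+Z)$. For $I(-t)$ it is the image under $-\min(q,q+Z)$. Any two bounded functions satisfy

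$$\sup\max(f_1,f_2)+\sup\min(f_1,f_2)\le\sup f_1+\sup f_2,$$

and the reverse inequality holds for infima. The total length of the two images is thus at most the sum of the oscillations of $q$ and $q+Z$, which is $2s(1+\sqrt{1+v})$. Integrating over the levels, with $\int_0^\infty2s|\varphi'(s)|\,ds=1$, proves (7).

Now write $\nu R=\sqrt{2m}\,\rho$ and choose $v=2\rho+\rho^2$. By (7) and the symmetry of $h_i$,

$$\mathbb EW\big(\nu B(h,R)_+\big)\le e^{m\rho/(2+\rho)}(1+\rho/2)^m\le(1+\rho/2)^{2m}.$$

Since $\lambda R=me^{-u}\rho$, the substitution $s=me^{-u}(2+\rho)$ bounds the integral in (6) by

$$e^{2m(u+e^{-u})}\frac{(2m)!}{(2m)^{2m}}\le4\sqrt m\,e^{2m(u+e^{-u}-1)}\le4\sqrt m\,e^{mu^2}.\qquad∎$$

Spread over $T$ layers, a dilation by $e^U$ therefore adds only about $mU^2/T$ to $\log W$. By (W3), the range then has entropy of order $m/T$ at the relevant scales.

### 5.2 Lifted RDT – $l$-layer ReLU NN

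**Lemma 8.** *If $2<a\le\alpha_i\le Ba$ for $i\le L$, then whp $w(K_L)^2\le C_B\,an/l^3$.*

*Proof.* Put $\bar n=an$ and

$$w_t=w(K_t)/\sqrt{\bar n},\qquad\Lambda_t(\mu)=\bar n^{-1}\log W(\mu\sqrt{\bar n}\,K_t).$$

We choose a small absolute constant $\tau$, then a large $G=G(\tau,B)$, and set $\epsilon_0=1/(8G)$. We claim that for $\epsilon\le\epsilon_0$ and $T=\lceil G\epsilon^{-2}\rceil$,

$$w_t\le\epsilon^3+o(1)\text{ whp}\quad\Longrightarrow\quad w_{t+T}\le(\epsilon/2)^3+o(1)\text{ whp}. \tag{8}$$

*Entropy.* By Lemma 3, the width bound persists in later layers, and the event in Lemma 7 holds whp with $\beta=1-2\epsilon^3$. Note that $\beta^T\ge1/2$. With $\mu_0=1/(T\epsilon^3)$, (W1) gives $\Lambda_t(\mu_0)\le1/T+o(1)$.

For $\mu\ge\mu_0$ and $T/2\le T'\le T$, choose $u\geq0$ with $(\beta e^u)^{T'}\mu_0=\mu$. Applying Lemma 7 and Markov's inequality $T'$ times gives, whp,

$$\Lambda_{t+T'}(\mu)\le\frac{1+2B\log^2(2\mu/\mu_0)}T+o(1).$$

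For $\mu=e^{2j}/\epsilon$ we have $2\mu/\mu_0\le4Ge^{2j}$. So if $G$ is large, then for every fixed $j\ge0$, whp

$$\Lambda_{t+T'}(e^{2j}/\epsilon)\le\tfrac12\tau(j+1)^2\epsilon^2. \tag{9}$$

Put $s_j=\epsilon^2e^{-j}$. The quantity $(e^{2j}/\epsilon)^2s_j^2/8=e^{2j}\epsilon^2/8$ exceeds the right side of (9). By (W3), $K_{t+T'}$ has $s_j$-nets $P_j$ with

$$\log|P_j|\le\tau(j+1)^2\epsilon^2\bar n.$$

*Diameter.* Take $T'=T-T_1$ with $T_1=\lceil\epsilon^{-2}\rceil$, and chain through the remaining $T_1$ layers. For the links at level $j$, Lemma 5(a) applies with

$$X\le\sqrt{2C_0\tau}\,(j+2)\le(j+2)/2.$$

Their final lengths are at most $e^{1-j/2}\epsilon^2$. For the pairs in $P_0$ it applies with $X\le1$, and gives final distances at most $e\epsilon^2/c_0$. Hence $\operatorname{diam}K_{t+T}\le C_2\epsilon^2$ whp, where $C_2\ge1$ does not depend on $\tau$ or $G$.

*Width.* Use (W2) with $\lambda=\mu\sqrt{\bar n}$ and $\mu=1/(8C_2^2\epsilon)$. By (W4) and (9), $\Lambda_{t+T}(\mu)\le\tau\epsilon^2$. Thus

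$$w_{t+T}\le8C_2^2\tau\epsilon^3+\epsilon^3/16\le\epsilon^3/8$$

for small $\tau$, which proves (8).

Finally, by (2), the numbers $v_i=d_i/a\le1/2$ satisfy $v_i+v_i^{3/2}/(14\sqrt B)\le v_{i-1}$. So $w_t\le\epsilon_0^3$ whp after a number of layers that depends only on $B$. Iterating (8) gives $w_t\le8^{-k}\epsilon_0^3+o(1)$ within $C_B4^k$ layers, and Lemma 3(iii) preserves this bound afterward. ∎

**Theorem 2.** *Let $\kappa,B\ge1$. There are $c,C>0$, depending only on $\kappa$ and $B$, such that for all $l\ge2$ and $2<a\le\alpha_1,\dots,\alpha_{l-1}\le Ba$,*

$$c\,\frac{\min(a,l\log l)^{1/3}}l\le\alpha_l^{(\kappa)}-2\kappa\le C\,\frac{\min(a,l\log l)^{1/3}}l .$$

*If $l\to\infty$ and $a/(l\log l)\to\infty$, then*

$$\alpha_l^{(\kappa)}=2\kappa+(6+o_l(1))\,(2\pi\kappa^2\log l)^{1/3}\,l^{-2/3}.$$

*If $F_{l-1}$ is a.e. injective whp, the estimates for $\kappa=1$ also hold for the threshold of a.e. injectivity. If $F_{l-1}$ is injective whp, the upper bounds for $\kappa=2$ also hold for $\alpha_l^{\rm inj}$.*

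*Proof.* The lower bound follows from Lemma 6(a) and Corollary 1(b). For the upper bound, apply Corollary 1(a). Its width hypothesis comes from Lemma 6(b) when $a\ge\max(9,l\log l)$ and from Lemma 8 otherwise, and (2) allows us to take $d\le1$.

For the asymptotic formula, Lemma 6(c) gives $d=(9\pi^2+o_l(1))\log l/l^2$ and $r=2D\ll d^{1/3}$ in Corollary 1.

The proof of that corollary gives $N_l>\kappa n$ above the upper bound. Below the lower bound it gives an input with fewer than $\kappa n$ nonnegative preactivations. Lemma 1 therefore yields the last two claims. ∎

**Corollary 2.** *Let $\kappa\in\{1,2\}$, let $\alpha_1$ be the one-layer threshold, and set $\alpha_l=\alpha_l^{(\kappa)}$ recursively for $l\ge2$. This is the minimally admissible sequence of [1]. Then $\alpha_l=2\kappa+\Theta(1/l)$.*

*Proof.* By [5], Theorems 1 and 2, and induction, every term lies in $(2,11.6]$. Apply Theorem 2 with $B=6$. ∎

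## 6 Collisions in wide ReLU NNs

An input with fewer than $2n$ active neurons need not take part in a collision. A lower bound on $\alpha_l^{\rm inj}$ therefore needs a separate argument.

**Theorem 3.** *Let all hidden expansions equal $a$. For every $\gamma_0>0$, all $l\ge l_0(\gamma_0)$, and all $a\ge a_0(l,\gamma_0)$,*

$$\left|\frac{\alpha_l^{\rm inj}-4}{12(\pi\log l)^{1/3}l^{-2/3}}-1\right|\le\gamma_0 .$$

*Proof.* The upper bound follows from Theorems 1 and 2. For the lower bound, it suffices to find a collision with probability bounded away from zero.

We choose parameters in this order: $\gamma$ small, $M$ large, $l$ large, $\varepsilon$ small, $a$ large. Constants $c,C$ are absolute, and $c_l,C_l$ depend only on $l$ and $\gamma$. The constants $c_*,C_*$, and those in $O(\cdot)$ terms as $n\to\infty$, may depend on all five parameters. Write $Y=Y_L$ and $D=3\pi/l$.

**1) *Geometry of the hidden layers.*** Repeat the chaining of Lemma 6 from a sufficiently small scale and apply Lemma 5(c). For large $a$, whp

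$$\big||Y_i(x)-Y_i(x')|-\chi^i(|x-x'|)\big|\le\varepsilon\qquad\text{for all unit }x,x'\text{ and }i\le L. \tag{10}$$

The relation $1/\chi(s)=1/s+\omega(s)$ gives $s/2\le\chi^L(s)\le s$ for $s\le2\gamma/l$. It also gives $\chi^L(s)=(1+o_l(1))D$ uniformly for $s\ge(\log l)/l$. From (4), (10) and $|P_0|^2\le l^{3n}$, we obtain

$$w\{Y(x)-Y(x'):|x-x'|\le\gamma/l\}\le C\gamma D\sqrt{n\log l}. \tag{11}$$

Inside a spherical ball of radius $1/2$, fix $2\lceil e^{Mn}\rceil$ *caps* of radius $\rho=\rho(M)$, at mutual distance at least $\rho$. A *patch* is a spherical ball of radius $\gamma/l$ centered in a cap.

Let $x_1,x_3$ lie in one patch and $x_2,x_4$ in a patch of another cap. With $u=|x_1-x_3|+|x_2-x_4|$, we claim that whp, for all such choices,

$$|Y(x_1)-Y(x_2)-Y(x_3)+Y(x_4)|\ge\max\big(u/4-C\sqrt\varepsilon,\ c_lu\big). \tag{12}$$

For the first bound, write $1-\chi^L(|x-x'|)^2/2=k_L(x\cdot x')$. By the Hermite expansion, $k_1$ is a power series with nonnegative coefficients, and so is its iterate $k_L$. Since $k_L(1)-k_L(0)\le C/l^2$, both $k_L'$ and $k_L''$ are $o_l(1)$ on $[0,1-\rho^2/8]$.

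Integrating over the two chords and using (10) therefore gives

$$\big|(Y(x_1)-Y(x_3))\cdot(Y(x_2)-Y(x_4))\big|\le o_l(1)u^2+C\varepsilon.$$

The squared norms of these two increments sum to at least $u^2/8-C\varepsilon$. This proves the first bound.

For the second bound, each hidden layer splits a linear piece into at most $(3a)^n$ pieces. So any four points $y_j=Y_{i-1}(x_j)$ lie in one of at most $(3a)^{4nL}$ subspaces of dimension at most $4n$. On each subspace, apply the VC inequality to the sets of rows that have a prescribed sign pattern on the $y_j$ and satisfy $|A_k^{(i)}\cdot v|\ge|v|/(4l)$. This class has VC dimension at most $Cn$.

For large $a$, it follows that whp the rows $I$ of any pattern with probability at least $1/l$ satisfy

$$|A^{(i)}_Iv|^2\ge c\,l^{-3}m_i|v|^2\qquad\text{for all }v\in\operatorname{span}(y_1,\dots,y_4).$$

Take $v=t_1y_1-t_3y_3$, where $t_j=1/|(A^{(i)}y_j)_+|\ge1/(3\sqrt{m_i})$. Then $|v|\ge|y_1-y_3|/(3\sqrt{m_i})$.

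In layers $i<L$, use the pattern "$y_1,y_3$ active", which has probability at least $1/4$. In layer $L$, use "$y_1,y_3$ active and $y_2,y_4$ inactive". In terms of the angles between the $y_j$, its probability is at least $(\theta_{12}-\theta_{13}-\theta_{24})/(2\pi)$, which is at least $1/l$ by (10).

The left side of (12) is thus at least $c_l|x_1-x_3|$, and by symmetry at least $c_l|x_2-x_4|$. This proves (12). From now on we condition on hidden layers satisfying (10)–(12).

**2) *Switching off output neurons.*** Let $A=A^{(l)}$, $m=m_l$, and $y_0\in K_L$. Use the notation of Lemma 4 with

$$r=2D,\quad t=5D,\quad b=l^{-5/6},\quad d=(1-C\gamma)D^2\log l,\quad\Delta(\eta)=(1-\gamma)d/4.$$

Set $\alpha_l=4+8(1-\gamma)\eta/\sqrt{2\pi}$. For large $l$,

$$\alpha_l-4\ge(1-C'\gamma)\,12(\pi\log l)^{1/3}l^{-2/3},\qquad\alpha_l\mathbb Ef(H)^2<d,\qquad\alpha_l(\tfrac12+t-p_t)\le2-2\varepsilon_1,$$

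where $C'$ is absolute and $\varepsilon_1=\varepsilon_1(l,\gamma)>0$.

By (10) and a $(\log l)/l$-packing, the image of each cap has width at least $(1-\gamma)D\sqrt{n\log l}$. In each cap, take the patch centered at a minimizer of $g\cdot Y(x)$. By concentration, Markov's inequality and (11), whp at least half of these patches satisfy $g\cdot Y(x)\le-\sqrt{dn}$ throughout.

Keep $\lceil e^{Mn}\rceil$ such patches. Let $\mu_0$ be the law of $Y(x)$ for $x$ uniform on their union. The images of different patches are at distance $(1+o_l(1))D$, and we also call these images patches.

Put $\sigma^2=D^2/(C_1n)$, with $C_1$ a large absolute constant. Let $\theta$ maximize

$$\log\int e^{\theta\cdot(y-y_0)}d\mu_0(y)-\sigma^2|\theta|^2/2.$$

Let $d\mu\propto e^{\theta\cdot y}d\mu_0$, and let $\bar y$ be the mean of $\mu$. Stationarity gives $\sigma^2\theta=\bar y-y_0$, so $|\theta|\le2D/\sigma^2$. This bound and the maximality of $\theta$ give, respectively,

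$$\mu\le e^{4C_1n}\mu_0,\qquad\int e^{z\cdot(y-\bar y)}d\mu(y)\le e^{\sigma^2|z|^2/2}\quad\text{for all }z. \tag{13}$$

Lemma 4 applies to $\bar y$, since its hypotheses are convex in $y$. Condition on $h$, $g$ and $A\bar y$, and let $\Pi$ be the projection on $\{y_0,\bar y\}^\perp$. With a fresh Gaussian matrix $A'$,

$$Ay=A\bar y+\psi(y)+(I-\zeta\zeta^T)A'\Pi y,\qquad\psi(y)=\big(A(I-\Pi)+\zeta g^T\Pi\big)(y-\bar y). \tag{14}$$

The map $\psi$ is now deterministic and takes values in $E=\operatorname{span}(h,A\bar y,\zeta)$. Its matrix has rank at most $3$ and, whp, norm $O(\sqrt n)$. Hence $\int|\psi|^2d\mu=O(1)$ by (13).

Let $S$ consist of the indices with $(A\bar y)_i\ge-5D$, together with those whose coordinate vector has projection of norm at least $n^{-1/4}$ on $E$. There are at most $3\sqrt n$ of the latter. By Lemma 4, whp

$$k:=|S|\le(2-\varepsilon_1)n,\qquad|\zeta_{S^c}|\ge c_*.$$

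Call a pair $(y_1,y_2)$ *good* if its points lie in different patches and, with $z_j=\Pi y_j$,

$$|\psi(y_j)|\le C_*,\qquad|(I-\Pi)(y_j-\bar y)|\le n^{-1/4},\qquad|z_j|\ge D/4,\qquad|z_1\cdot z_2|\le n^{-1/4}.$$

Each patch has $\mu$-mass at most $e^{(4C_1-M)n}$, and at most one patch comes within $D/3$ of $\bar y$. With (13), this shows that good pairs have $\mu^{\otimes2}$-measure at least $1/2$. Let $\nu$ be $\mu^{\otimes2}$ conditioned on good pairs.

**3) *Probabilities of approximate collisions.*** For a good pair, put $v=z_1-z_2$, and let $z_*$ be the common component of $z_1,z_2$ orthogonal to $v$. Note that $|z_j|\le2D$ and $|v|=(1+o_l(1))D$. For a tolerance $\iota\in(0,1)$, let $\mathcal E$ be the intersection of four events:

- (E1) $|A_i'\cdot z_j|\le4D$ for all $i\notin S$ and $j=1,2$;
- (E2) $|\zeta_{S^c}\cdot A'_{S^c}z_j|\le1$ for $j=1,2$;
- (E3) $|(Ay_1-Ay_2)_S|\le\iota$;
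- (E4) $|\zeta_S\cdot A_S'z_*|\le1$.

By (14), $(Ay_1-Ay_2)_S=\Gamma A_S'v+\psi'$, where $\Gamma=I-\zeta_S\zeta_S^T$. The vector $\psi'$ depends only on $A'_{S^c}$ and has norm $O(1)$ on (E2). The matrix $\Gamma$ has one eigenvalue $|\zeta_{S^c}|^2\ge c_*^2$, and all its other eigenvalues equal $1$.

On $\mathcal E$ we therefore have $|A_S'v|=O(1)$, and hence $\zeta\cdot A'z_j=O(1)$. For $i\notin S$, (14) then gives $(Ay_j)_i\le-5D+4D+O(n^{-1/4})<0$. Thus

$$|(Ay_1)_+-(Ay_2)_+|\le\iota\qquad\text{on }\mathcal E. \tag{15}$$

Given (E1), the rows remain independent and symmetric, so (E2) has conditional probability at least $1/2$ by Chebyshev's inequality. The event (E4) is independent of the other three and has probability at least $1/2$.

Let $V_\iota$ be the volume of the $\iota$-ball in $\mathbb R^k$. Given $A'_{S^c}$, the event (E3) asks $A_S'v$ to lie in a set of volume $V_\iota/\det\Gamma$. On (E2), this set is within $O(1)$ of the origin. Hence

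$$\mathbb P(\mathcal E)\ge c_*\,\mathbb P(\mathrm{E1})\,V_\iota\,(2\pi|v|^2)^{-k/2}.$$

Take a second good pair $(y_3,y_4)$, with vector $v'$ and event $\mathcal E'$. Let $\phi$ be the angle between $v$ and $v'$. The joint density of $(A_S'v,A_S'v')$ is at most $(2\pi|v||v'|\sin\phi)^{-k}$.

Let $Q\geq|\cos\phi|$ be the largest inner product between unit vectors of $\operatorname{span}(z_1,z_2)$ and $\operatorname{span}(z_3,z_4)$. In each row outside $S$, the two (E1) indicators are even functions with means at least $0.9$. Their Hermite expansions have no linear term, so their covariance is at most $Q^2/4$. Altogether,

$$\frac{\mathbb P(\mathcal E\cap\mathcal E')}{\mathbb P(\mathcal E)\mathbb P(\mathcal E')}\le C_*(1+Q^2)^m(\sin\phi)^{-k}. \tag{16}$$

**4) *The second moment.*** Fix the first pair and integrate (16) over the second pair with respect to $\nu$. We have $m\le5n$ and $k\le2n$.

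Suppose first that the two pairs do not use the same two patches. The identity

$$2(y_1-y_2)\cdot(y_3-y_4)=|y_1-y_4|^2+|y_2-y_3|^2-|y_1-y_3|^2-|y_2-y_4|^2$$

and (10) give $|\cos\phi|\le3/4$. So (16) is at most $C_*e^{10nQ^2}$. Since the second pair is good,

$$Q^2\le CD^{-2}\sum_{i=1,2}\sum_{j=3,4}\big(e_i\cdot(y_j-\bar y)\big)^2,$$

where $e_1,e_2$ is an orthonormal basis of $\operatorname{span}(z_1,z_2)$. By (13) and Hölder's inequality, this case contributes $O(1)$ when $C_1$ is large.

Suppose next that the pairs use the same two patches. Under $\mu_0^{\otimes2}$ this has probability at most $2e^{-2Mn}$, and the inputs $x_3,x_4$ are then uniform in those patches.

If $\sin\phi\le s$, then $y_3-y_4$ has norm at most $2D$ and lies within $2Ds$ of $\operatorname{span}(y_0,\bar y,v)$. This region is covered by $Cs^{-3}$ sets of diameter $CDs$. By (12) and the volume bound, each of them has conditional probability at most $(C_ls)^{2n-2}$. For $s\ge s_*:=\sqrt\varepsilon/D$, it also has probability at most $(Cs/\gamma)^{2n-2}$.

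The conditional mean of $(\sin\phi)^{-k}$ is therefore at most

$$1+Ck\big((C/\gamma)^{2n}+C_l^{2n}s_*^{\,2n-5-k}\big).$$

Since $2n-k\ge\varepsilon_1n$, the last term tends to zero if $\varepsilon$ is small. By (13), this case contributes at most $C_*2^{5n}e^{8C_1n-2Mn}(C/\gamma)^{2n}$. This tends to zero when $M=M(\gamma)$ is large.

It follows that $Z=\int\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E)\,d\nu$ satisfies $\mathbb EZ=1$ and $\mathbb EZ^2\le C_*$, uniformly in $\iota$ and large $n$. Hence $\mathbb P(Z>0)\ge1/C_*$.

The set of pairs in $K_L$ at distance at least $D/2$ is compact. Letting $\iota\downarrow0$ in (15) shows that, with probability at least $1/C_*$, one such pair satisfies $(Ay_1)_+=(Ay_2)_+$. Writing $y_j=Y(x_j)$, the distinct inputs $x_j/|F_L(x_j)|$ have the same output. ∎

## 7 Conclusion

The weak and strong capacities of deep Gaussian ReLU networks approach $2$ and $4$. The excess has order $a^{1/3}/l$ for hidden expansions $a$ up to $l\log l$, and order $(\log l)^{1/3}l^{-2/3}$ beyond that. For very wide hidden layers, the strong capacity agrees with the capacity for global injectivity through the second-order term.

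Two questions about bounded hidden expansions are not settled here. We have not identified the constant in front of $1/l$. Also, our lower bound $4+c/l$ concerns the criterion $N_l\ge2n$ of [1]. For global injectivity itself, with injective hidden layers of bounded expansion, Theorem 2 gives only $2+c/l\le\alpha_l^{\rm inj}\le4+C/l$.
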